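\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,total={150mm,240mm}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,enumerate,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{A Short Analysis of the Fast Wavelet Decomposition\\
of Product-Convolution Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Escande and Weiss proposed a quasi-linear algorithm for the wavelet matrix of a
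product-convolution operator whose filters have smoothness $\alpha$ in dimension
$d$. We give a short, self-contained proof of their accuracy, complexity and
sparsity bounds. It rests on one observation: each row of the output can be
computed by wavelet transforms confined to a single cube. Their smoothness
assumption involves a distance whose unit is not specified. If the unit is the
pixel, we obtain their bounds for every $\alpha>0$. If it is the side of the
domain, which gives a weaker assumption, we obtain them for $\alpha\ge d$, and for
every $\alpha>0$ once the grid is large enough in terms of the precision. In the
remaining regime our bounds carry an extra logarithmic factor, and an example in
dimension $d\ge3$ shows that the original bounds can fail there.
\end{abstract}

\section{Introduction}

Many integral operators are nearly sparse in a wavelet basis \cite{BCR,Cohen}, and
can therefore be applied quickly. To benefit from this, one must first find the
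significant entries without visiting the whole $N\times N$ matrix. Escande and Weiss
\cite{EW} showed how to do so for product-convolution operators. The purpose of this
paper is to simplify the proof of their main result, \cite[Theorem 3.1]{EW}.

\paragraph{Product-convolution expansions}
Let $\mathcal E$ be the space of real functions on a periodic $d$-dimensional grid
with $N$ points. We consider operators
\begin{equation}\label{eq:pc}
  Hf=\sum_{k=1}^m u_k\star(v_k\odot f),\qquad u_k,v_k\in\mathcal E,
\end{equation}
with $\star$ the circular convolution and $\odot$ the pointwise product. Such sums
approximate operators with slowly varying impulse responses, for instance space
varying blurs \cite{EWapprox}. The filters $u_k$ will be assumed regular. The
multipliers $v_k$ are arbitrary.

\paragraph{Wavelet decompositions}
Let $\Psi^*$ be an orthogonal wavelet transform and $U_k$ the convolution by $u_k$.
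The matrix to be approximated is
\begin{equation}\label{eq:theta}
  \Theta=\Psi^*H\Psi=\sum_{k=1}^mA_kB_k,\qquad
  A_k=\Psi^*U_k\Psi,\qquad B_k=\Psi^*\operatorname{diag}(v_k)\Psi .
\end{equation}
The method of \cite{EW} thresholds $A_k$ into a sparse matrix $\widetilde A_k$ and
returns $\widetilde\Theta=\sum_k\widetilde A_kB_k$. The only analysis we know is the
original one. It counts overlapping pairs of wavelets, assembles $B_k$ in two passes,
and controls the fill-in of the sparse products and then of their sum
\cite[Lemmas 5.2--5.9]{EW}. It also imports a compression theorem from \cite{Cohen}
and a description of $A_k$ from \cite{EWdeblur}.

\paragraph{The contribution}
We work one row at a time. In each row of $A_k$, we keep the wavelets that fit inside
a given cube. The row then represents a function supported in that cube, and
multiplication by $v_k$ cannot enlarge a support. The corresponding row of
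$\widetilde A_kB_k$ is thus obtained by two local wavelet transforms, and its
pattern does not depend on $k$. One elementary lemma and one sum replace the eight
lemmas above. What we need from the two imported results is proved directly.

The tools are known. The forward local transform is the sparse cascade of
\cite[Lemma 5.4]{EW}, used there to assemble $B_k$. Evaluating pointwise operations
through local reconstructions is a standard device of adaptive wavelet methods
\cite{BK,DSX}. The tabulation of $A_k$ is that of
\cite[Theorem 3 and Algorithm 2]{EWdeblur}, and the error estimate is the classical
Schur test argument \cite{CDD,Cohen}. The simplification comes from applying the
local transforms to entire rows of $\widetilde A_k$.

Proving the error estimate also brings out a borderline case. Suppose that distances
in the smoothness assumption of \cite{EW} are measured on the unit torus, that the
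smoothness $\alpha$ is less than $d$, and that the precision tends to zero fast enough
as $N$ grows. In this case only, our bounds exceed those of \cite{EW} by a logarithmic
factor. Appendix \ref{app} shows that some loss is then unavoidable for $d\ge3$,
$\alpha=1$ and the Haar basis. The proof of the main theorem does not use the appendix.

\section{Preliminaries}

We place the grid in the unit torus: $\Omega=(2^{-J}\Z/\Z)^d$, with $J\ge1$ and
$N=2^{dJ}$. The periodic $\ell^\infty$ distance is written $|x-y|$, and
$Q(x,\rho)=\{y:|x-y|\le\rho\}$ is the cube of radius $\rho$, possibly the whole torus.
The constants in $\lesssim$ depend only on $d$ and on the exponents $\alpha,\beta$
introduced below. Arithmetic operations and array accesses have unit cost.

\subsection{Orthogonal wavelet bases}

We use the periodic separable wavelets of \cite{EW}, see also \cite[Chapter 7]{Mallat}.
Let $h,g$ be a pair of orthogonal wavelet filters, each with $2\delta$ consecutive
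taps located in $[-2\delta,2\delta]$. In dimension one, $\phi_{J,l}$ is the indicator
of the point $2^{-J}l$ and, for $0\le j<J$,
\begin{equation}\label{eq:cascade}
  \phi_{j,l}=\sum_{n\in\Z}h[n-2l]\,\phi_{j+1,n},\qquad
  \psi_{j,l}=\sum_{n\in\Z}g[n-2l]\,\phi_{j+1,n}.
\end{equation}
In dimension $d$, let $\lambda=(j,e,l)$ with $e\in\{0,1\}^d$ and $l\in(\Z/2^j\Z)^d$.
The function $\psi_\lambda$ is the tensor product whose $a$-th factor is $\phi_{j,l_a}$
if $e_a=0$ and $\psi_{j,l_a}$ if $e_a=1$. Its level is $|\lambda|=j$ and its position
is $x_\lambda=2^{-j}l$. It is the translate of $\psi_{(j,e,0)}$ by $x_\lambda$. The
triples with $j<J$ and $e\ne0$, together with $(0,0,0)$, form the index set $\Lambda$
of an orthonormal basis, and $\Psi^*f=(\langle f,\psi_\lambda\rangle)_{\lambda\in\Lambda}$.
The cascade algorithm evaluates $\Psi^*$ by applying \eqref{eq:cascade} level by level,
one coordinate at a time, and evaluates $\Psi$ by undoing these steps. Both cost
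$\lesssim\delta N$ operations.

\subsection{Wavelets meeting a cube}

Set $r_j=2\delta\,2^{-j}$. By downward induction in \eqref{eq:cascade},
$\supp\psi_\lambda\subseteq Q(x_\lambda,r_{|\lambda|})$. Hence, if $\mu$ has level $i$
and $\supp\psi_\mu$ meets $Q(x,\rho)$, then $\mu$ belongs to the box of indexes
\begin{equation}\label{eq:box}
  \mathcal I_i(x,\rho)=\{(i,e,l):|2^{-i}l-x|\le\rho+r_i\},\qquad
  \#\mathcal I_i(x,\rho)\lesssim(\delta+2^i\rho)^d .
\end{equation}
This single count will control both the error and the cost.

\section{Main results}

\subsection{Assumptions}

Following \cite{CDD,Cohen}, we use one exponent for the decay across levels and
another for the decay in space.

\begin{definition}\label{def:class}
A filter $u$ belongs to $\mathcal A_{\alpha,\beta}$, with constant $C$, if for all
$\lambda,\mu\in\Lambda$
\begin{equation}\label{eq:decay}
  |\langle u\star\psi_\lambda,\psi_\mu\rangle|
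  \le C\,2^{-(d/2+\alpha)\left||\lambda|-|\mu|\right|}\,
  \vartheta(\lambda,\mu)^{-(d+\beta)},
\end{equation}
where $\vartheta(\lambda,\mu)=1+2^{\min(|\lambda|,|\mu|)}
\dist(\supp\psi_\lambda,\supp\psi_\mu)$.
\end{definition}

\begin{assumption}\label{ass}
The operator $H$ is given by \eqref{eq:pc}, the wavelet filters have length $2\delta$,
and all the $u_k$ belong to $\mathcal A_{\alpha,\beta}$ with constant $C$, for some
$\beta\ge\alpha>0$.
\end{assumption}

\begin{remark}[The assumption of \cite{EW}]\label{rem:units}
The class $\mathcal A_\alpha$ of \cite{EW} is defined by \eqref{eq:decay} with
$\beta=\alpha$, without a unit for $\dist$. Assumption \ref{ass} covers both possible
readings.
\begin{itemize}
\item Supports are written in \cite{EW} as sets of integers. If $\dist$ is accordingly
counted in pixels, $\vartheta$ is replaced by $1+2^J(\vartheta-1)$. This is at least
$\vartheta^2/2$, because $1\le\vartheta\le2^J$. So Assumption \ref{ass} holds with
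$\beta=d+2\alpha>\alpha$ and constant $2^{d+\alpha}C$.
\item If $\dist$ is measured on the unit torus, as in \cite{EWdeblur} and as was
presumably intended, then $\mathcal A_\alpha=\mathcal A_{\alpha,\alpha}$.
\end{itemize}
\end{remark}

\subsection{The algorithm and its guarantees}

Given $R\ge1$, let $\rho_\lambda=3Rr_{|\lambda|}$. We threshold $A_k$ by the rule
\begin{equation}\label{eq:rule}
  \widetilde A_k[\lambda,\mu]=
  \begin{cases}
    A_k[\lambda,\mu]&\text{if }|x_\lambda-x_\mu|+r_{|\mu|}\le\rho_\lambda,\\
    0&\text{otherwise.}
  \end{cases}
\end{equation}
Every wavelet kept in row $\lambda$ is thus supported in $Q(x_\lambda,\rho_\lambda)$.
Lemma \ref{lem:error} will bound the resulting error by $K\ell(R)R^{-\alpha}$, where
\begin{equation}\label{eq:K}
  K=c_0(d,\alpha,\beta)\,C\delta^d,\qquad
  \ell(R)=\begin{cases}1&\text{if }\beta>\alpha,\\
  \min(J,\,1+\log_2R)&\text{if }\beta=\alpha.\end{cases}
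\end{equation}
We call $K$ the compression constant, and we set $\nu=\sum_k\|v_k\|_\infty$.

Algorithm \ref{alg} carries out \cite[Algorithm 1]{EW} row by row, with $B_k$ left in
the factored form \eqref{eq:theta} and with the same tolerance $\eta/\nu$ for all the
$A_k$. The original tolerances and the assembly of $B_k$ are covered by
Remark \ref{rem:original}.

\begin{algorithm}[ht]
\caption{Row by row computation of $\widetilde\Theta=\sum_k\widetilde A_kB_k$}\label{alg}
\begin{algorithmic}
\Require the pairs $(u_k,v_k)$, the constants $C,\alpha,\beta$, a precision $\eta$
\State $R\gets$ the first of $1,2,4,\dots$ such that $K\nu\,\ell(R)R^{-\alpha}\le\eta$
\State $\widetilde\Theta\gets0$
\For{$k=1,\dots,m$}
  \State Tabulate $A_k$ \Comment{Lemma \ref{lem:table}}
  \ForAll{$\lambda\in\Lambda$}
    \State $a\gets$ row $\lambda$ of $\widetilde A_k$ \Comment{rule \eqref{eq:rule}}
    \State Add $\Psi^*(v_k\odot\Psi a)$ to row $\lambda$ of $\widetilde\Theta$
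      \Comment{Lemma \ref{lem:local}}
  \EndFor
\EndFor
\State \Return $\widetilde\Theta$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm}
Let Assumption \ref{ass} hold, let $0<\eta\le1$ and set $\gamma=\log_2(2+K\nu/\eta)$.
The output of Algorithm \ref{alg} satisfies $\|\Theta-\widetilde\Theta\|_{2\to2}\le\eta$.
Suppose that at least one of the following holds:
\begin{enumerate}[\rm(a)]
\item $\beta>\alpha$, which includes the class $\mathcal A_\alpha$ with distances in pixels;
\item $\alpha\ge d$;
\item $\log_2N\ge\gamma^{d/\alpha}$.
\end{enumerate}
Then the number of operations and the number of non-zero entries of $\widetilde\Theta$
are respectively
\begin{equation}\label{eq:bounds}
  O\!\left(\delta^{d+1}m^{\max(1,d/\alpha)}N\log_2^2N\;\eta^{-d/\alpha}\right)
  \quad\text{and}\quad
  O\!\left(\delta^{d}N\log_2^2N\;\eta^{-d/\alpha}\right).
\end{equation}
If none holds, these bounds are valid after multiplication by
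$\gamma^{d/\alpha}/\log_2N$. Up to factors depending only on $d,\alpha,\beta$, the two
implied constants are $1+\sum_k(K\|v_k\|_\infty)^{d/\alpha}$ and $1+(K\nu)^{d/\alpha}$.
\end{theorem}

\begin{remark}
The bounds \eqref{eq:bounds} are those of \cite[Theorem 3.1]{EW}. There too, the symbol
$O$ absorbs the size of the multipliers and a compression constant that depends on the
wavelet, see the proof of that theorem and \cite[Remark 4.1]{EW}. For a given
precision, condition (c) holds for all large $N$, whatever $\alpha$ and $d$ are.
\end{remark}

The conditions of the theorem cannot all be dropped, even with a better thresholding
rule. The next statement is proved in Appendix \ref{app}.

\begin{proposition}\label{prop}
Take $d\ge3$, $m=1$ and the Haar basis. For every large $J$ divisible by $3$, there are
a filter $u\in\mathcal A_{1,1}$ with a constant depending only on $d$, a multiplier with
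$\|v\|_\infty=1$ and a precision $\eta\in(0,1]$ with the following property. If
$\widetilde A$ is obtained by zeroing entries of $A$ and
$\|A-\widetilde A\|_{2\to2}\le\eta$, then
\[
  \#\supp(\widetilde AB)\gtrsim N(\log_2N)^{1+d/2}\,\eta^{-d}.
\]
\end{proposition}

Since $1+d/2>2$, the bounds \eqref{eq:bounds} do not hold uniformly in $N$ and $\eta$
for this class. We do not determine all the pairs $(d,\alpha)$ with $\alpha=\beta<d$
for which a loss occurs.

\section{Proof of the main result}

We first show that the entries of $A_k$ are cheap to obtain and that rule
\eqref{eq:rule} is accurate. We then bound the cost of applying $B_k$ to one row, and
sum over the rows.

\subsection{Structure of \texorpdfstring{$A_k$}{A}}

\begin{lemma}\label{lem:table}
After $\lesssim\delta NJ^2$ operations, any entry of $A_k$ can be read in $\lesssim1$
operations.
\end{lemma}

\begin{proof}
For each of the at most $2^dJ$ indexes $\lambda\in\Lambda$ with $x_\lambda=0$, compute
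the column $\Psi^*U_k\psi_\lambda$ and the row $\Psi^*U_k^*\psi_\lambda$ of $A_k$. With
the cascade algorithm and the FFT, each costs $\lesssim N(\delta+J)$. An entry
$A_k[\lambda,\mu]=\langle U_k\psi_\mu,\psi_\lambda\rangle$ is unchanged when both
wavelets undergo the same translation. Move the coarser one to position $0$. The finer
one remains in the basis, since the dyadic lattices are nested. The entry has therefore
been tabulated.
\end{proof}

\begin{lemma}\label{lem:error}
For a suitable $c_0$ in \eqref{eq:K} and all $R\ge1$,
$\|A_k-\widetilde A_k\|_{2\to2}\le K\ell(R)R^{-\alpha}$.
\end{lemma}

\begin{proof}
Let $E_{j,i}$ be the block of $A_k-\widetilde A_k$ with rows of level $j$ and columns of
level $i$. Put $b=\min(i,j)$ and $q=|i-j|$. A discarded pair $(\lambda,\mu)$ of this
block satisfies
\[
  3Rr_j<|x_\lambda-x_\mu|+r_i\le\dist(\supp\psi_\lambda,\supp\psi_\mu)+3r_b
  \le3r_b\,\vartheta(\lambda,\mu),
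\]
so that $\vartheta(\lambda,\mu)\ge t_q:=\max(1,2^{-q}R)$.

Fix $\lambda$ and $t\ge1$. If $\vartheta(\lambda,\mu)\le t$, then $\supp\psi_\mu$ meets
$Q(x_\lambda,3\delta t2^{-b})$. By \eqref{eq:box}, there are
$\lesssim(\delta t)^d2^{d(i-b)}$ such $\mu$ of level $i$. Summing \eqref{eq:decay} over
the shells $2^nt_q\le\vartheta<2^{n+1}t_q$, $n\ge0$, gives
\[
  \sum_\mu|E_{j,i}[\lambda,\mu]|\lesssim
  C\delta^d\,2^{-(d/2+\alpha)q}\,2^{d(i-b)}\,t_q^{-\beta}.
\]
The column sums obey the same bound with $j-b$ in place of $i-b$. By Schur's test, the
norm of a matrix is at most the geometric mean of its largest absolute row and column
sums. As $(i-b)+(j-b)=q$, we get
$\|E_{j,i}\|_{2\to2}\lesssim C\delta^d2^{-\alpha q}t_q^{-\beta}$.

Blocks with the same value of $i-j$ share no row and no column, so the norm of their sum
is the largest of their norms. Hence
\[
  \|A_k-\widetilde A_k\|_{2\to2}\lesssim C\delta^d\sum_{q=0}^{J-1}2^{-\alpha q}t_q^{-\beta}
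  =C\delta^dR^{-\alpha}\sum_{q=0}^{J-1}
  \min\left\{(2^q/R)^{\beta-\alpha},\,(R/2^q)^{\alpha}\right\}.
\]
In the last sum, the terms with $2^q>R$ form a geometric series with total $\lesssim1$.
So do the other terms if $\beta>\alpha$. If $\beta=\alpha$, these other terms equal $1$,
and there are at most $\ell(R)$ of them.
\end{proof}

\subsection{Products \texorpdfstring{$\widetilde A_kB_k$}{AB}}

\begin{lemma}\label{lem:local}
Let $a$ be a vector such that $\supp\psi_\mu\subseteq Q(x,\rho)$ whenever $a[\mu]\ne0$.
Then $a$ and $B_ka$ vanish outside the boxes $\mathcal I_i(x,\rho)$, $0\le i\le J$. These
boxes contain $\lesssim N\rho^d+\delta^dJ$ indexes in total, and $B_ka$ can be computed
in $\lesssim\delta(N\rho^d+\delta^dJ)$ operations.
\end{lemma}

\begin{proof}
By \eqref{eq:box}, the total size of the boxes is
$\lesssim\sum_{i=0}^J(\delta+2^i\rho)^d\lesssim N\rho^d+\delta^dJ$.

Compute $f=\Psi a$, then $v_k\odot f$, then $B_ka=\Psi^*(v_k\odot f)$. Both $f$ and
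$v_k\odot f$ are supported in $Q(x,\rho)$. By orthogonality, every number handled by
the two cascades between levels $i$ and $i+1$ is the inner product of one of these two
functions with a tensor product of one-dimensional wavelets or scaling functions of
levels $i$ and $i+1$. It vanishes unless the support of that tensor product meets
$Q(x,\rho)$. As in \eqref{eq:box}, this confines each of the $d$ filtering passes to an
explicit box of $\lesssim(\delta+2^i\rho)^d$ indexes, and we run it on that box only.
Each output of a pass is a combination of $2\delta$ inputs. The pointwise product is
performed on $\mathcal I_J(x,\rho)$. Summing over $i$ gives the cost.
\end{proof}

\subsection{Gathering everything}

\begin{proof}[Proof of Theorem \ref{thm}]
\emph{Accuracy.} The matrix $B_k$ is symmetric. So if $a$ is a row of $\widetilde A_k$,
the same row of $\widetilde A_kB_k$ is $B_ka$, and the algorithm returns
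$\sum_k\widetilde A_kB_k$. Since $\|B_k\|_{2\to2}=\|v_k\|_\infty$, Lemma \ref{lem:error}
gives $\|\Theta-\widetilde\Theta\|_{2\to2}\le K\nu\,\ell(R)R^{-\alpha}\le\eta$.

\emph{Cost.} Lemma \ref{lem:local} applies to row $\lambda$ with the cube
$Q(x_\lambda,\rho_\lambda)$. Its boxes do not depend on $k$. We read row $\lambda$ of
$\widetilde A_k$ by scanning them, and we accumulate row $\lambda$ of $\widetilde\Theta$
in arrays indexed by them. The total size of these arrays is, up to a constant,
\begin{equation}\label{eq:sum}
  \sum_{\lambda\in\Lambda}\left(N\rho_\lambda^d+\delta^dJ\right)
  \lesssim\delta^d\sum_{j=0}^{J-1}2^{dj}\left(NR^d2^{-dj}+J\right)
  \lesssim\delta^dR^dNJ .
\end{equation}
Together with Lemma \ref{lem:table}, this yields
\begin{equation}\label{eq:total}
  \#\supp\widetilde\Theta\lesssim\delta^dR^dNJ,\qquad
  \#\text{operations}\lesssim m\,\delta^{d+1}(J+R^d)NJ .
\end{equation}

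\emph{Size of $R$.} Let $p=d/\alpha$. If $R>1$, then $R'=R/2$ satisfies
$(R')^\alpha<K\nu\,\ell(R')/\eta$ by minimality. Since $\ell(R')\lesssim(R')^{\alpha/2}$,
this implies $(R')^{\alpha/2}\lesssim K\nu/\eta$ and so $\ell(R')\lesssim\gamma$.
Therefore
\[
  R^d\lesssim1+(K\nu/\eta)^p\,\ell_*^p,\qquad\text{where }
  \ell_*=\begin{cases}1&\text{if }\beta>\alpha,\\
  \min(J,\gamma)&\text{if }\beta=\alpha.\end{cases}
\]
Each of (a), (b) and (c) gives $\ell_*^p\le\log_2N$, and $\ell_*^p\le\gamma^p$ in all
cases. To conclude, insert this in \eqref{eq:total} and use
$m\nu^p\le m^{\max(1,p)}\sum_k\|v_k\|_\infty^p$, which follows from the subadditivity of
$t\mapsto t^p$ for $p\le1$ and from its convexity for $p\ge1$.
\end{proof}

\begin{remark}[The original form of the algorithm]\label{rem:original}
In \cite{EW}, $A_k$ is given the tolerance $\epsilon_k=\eta/(m\|v_k\|_\infty)$. The proof
applies to this choice with one value $R_k$ for each $k$, because the boxes grow with
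$R$. In \eqref{eq:total}, $R^d$ becomes $\max_kR_k^d$ in the first bound and $mR^d$
becomes $\sum_kR_k^d$ in the second. Here $R_k^d\lesssim1+(K\ell_*/\epsilon_k)^p$, with
$\gamma=\log_2(2+K/\min_k\epsilon_k)$. The dependence on $m$ and on the multipliers is
then the one found in the proof of \cite{EW}.

If $B_k$ itself is wanted, apply Lemma \ref{lem:local} to each unit vector, with the cube
$Q(x_\mu,r_{|\mu|})$. By \eqref{eq:sum} with $R=1$, the matrix $B_k$ has
$\lesssim\delta^dNJ$ non-zero entries and is assembled in $\lesssim\delta^{d+1}NJ$
operations.
\end{remark}

\appendix

\section{A logarithmic loss in the borderline case}\label{app}

We prove Proposition \ref{prop}. The filter is chosen so that the errors made on
$\gtrsim J$ different levels all act on one test vector.

In this appendix lengths are counted in pixels, and constants depend only on $d$. Let
$S=2^{J/3}$ and $D=S^2$, so that the grid has side $S^3$. The Haar wavelet $\psi_\lambda$
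equals $\pm s_\lambda^{-d/2}$ on a dyadic cube $Q_\lambda$ with corner $x_\lambda$ and
side $s_\lambda=2^{J-|\lambda|}$. Define
\[
  w(x)=(D+|x|)^{-(d+1)},\qquad u(x)=S\cos(2\pi x_1/S)\,w(x).
\]
The filter is even, so $A$ is symmetric. For $|y|\le S$ we have
$w(x+y)=w(x)(1+O(|y|/D))$. The forward differences $\partial_i$ therefore satisfy
\begin{equation}\label{eq:diff}
  |\partial_iu|\lesssim w,\qquad
  \partial_1u(x)=w(x)\bigl(-2\pi\sin(2\pi x_1/S)+O(1/S)\bigr).
\end{equation}

\paragraph{Step 1: the filter belongs to $\mathcal A_{1,1}$.}
If $\lambda$ and $\mu$ both have level $0$, then $\vartheta=1$ and
$|A[\lambda,\mu]|\le\|u\|_1\lesssim S/D\le1$. Otherwise we may assume that
$s_\lambda\le s_\mu$ and that $\psi_\lambda$ has zero mean, so that
\[
  |A[\lambda,\mu]|\lesssim s_\lambda^{d/2+1}
  \max_i\max_{Q_\lambda}|\partial_iu\star\psi_\mu| .
\]
Let $r$ be the distance between $Q_\lambda$ and $Q_\mu$. The function of Definition
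\ref{def:class} is $\vartheta=1+r/s_\mu$. It thus suffices to show that
\[
  |\partial_iu\star\psi_\mu|\lesssim s_\mu^{d/2}(s_\mu+r)^{-(d+1)}
  \quad\text{on }Q_\lambda .
\]
If $s_\mu\le D+r$, this follows from \eqref{eq:diff} and $\|\psi_\mu\|_1=s_\mu^{d/2}$.
If $s_\mu>D+r$, split $Q_\mu$ into $2^d$ cubes on which $\psi_\mu$ is constant. A sum of
$\partial_iu$ over a cube telescopes into two sums of $u$ over faces, each of modulus
\[
  \le\sum_{x'\in\Z^{d-1}}S(D+|x'|)^{-(d+1)}\lesssim S/D^2=S^{-3}\le1/s_\mu .
\]
Hence $|\partial_iu\star\psi_\mu|\lesssim s_\mu^{-d/2-1}$, which is enough since $r<s_\mu$.

\paragraph{Step 2: a submatrix of constant sign.}
Consider the wavelets of type $e=(1,0,\dots,0)$. Let $\mathcal M$ index those of side
$S$. Let $\mathcal L$ index those of side between $2$ and $S/8$ that are supported in
$\{x:x_1\bmod S\in[0,S/8)\}$. Then
\begin{equation}\label{eq:weight}
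  \#\mathcal M=N/S^d,\qquad
  \sum_{\lambda\in\mathcal L}s_\lambda^d=(J/3-3)N/8\gtrsim JN .
\end{equation}
Let $\lambda\in\mathcal L$, $\mu\in\mathcal M$ and $x\in Q_\lambda$. From
\eqref{eq:diff} and a Riemann sum for the identity
$\bigl(\int_0^{1/2}-\int_{1/2}^1\bigr)\sin(2\pi(\xi-t))\,dt=-\frac2\pi\cos(2\pi\xi)$,
we get
\[
  (\partial_1u\star\psi_\mu)(x)
  =S^{d/2}w(x_\lambda-x_\mu)\bigl(4\cos(2\pi x_1/S)+O(1/S)\bigr).
\]
The cosine is at least $1/\sqrt2$. Summation by parts shows that $-A[\lambda,\mu]$ is
$s_\lambda^{d/2+1}/4$ times a weighted average of these values. For large $J$, it follows
that
\begin{equation}\label{eq:sign}
  -A[\lambda,\mu]\gtrsim s_\lambda^{d/2+1}S^{d/2}\,w(x_\lambda-x_\mu),
  \qquad(\lambda,\mu)\in\mathcal L\times\mathcal M .
\end{equation}

\paragraph{Step 3: many entries must be kept.}
Set $\eta=c\sqrt J/D$, with $c>0$ small, and let $\widetilde A$ be as in the proposition.
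For $\lambda\in\mathcal L$ we have $S\le Ds_\lambda\le S^3/8$, so there are
$\gtrsim(Ds_\lambda/S)^d$ indexes $\mu\in\mathcal M$ with
$|x_\lambda-x_\mu|\le Ds_\lambda$. Call $\lambda$ \emph{short} if $\widetilde A$ discards
at least half of the corresponding entries. Let $z$ be the indicator vector of
$\mathcal M$. By \eqref{eq:sign} no cancellation occurs in $((A-\widetilde A)z)[\lambda]$,
and for short $\lambda$
\[
  |((A-\widetilde A)z)[\lambda]|\gtrsim
  (Ds_\lambda/S)^d\,s_\lambda^{d/2+1}S^{d/2}\,(Ds_\lambda)^{-(d+1)}
  =D^{-1}(s_\lambda/S)^{d/2}.
\]
Since $\|(A-\widetilde A)z\|_2^2\le\eta^2N/S^d$, we obtain
$\sum_{\lambda\text{ short}}s_\lambda^d\lesssim\eta^2D^2N=c^2JN$. For $c$ small enough,
this is at most half of the sum in \eqref{eq:weight}. The other rows then keep
$\gtrsim(D/S)^dJN$ entries of $\mathcal L\times\mathcal M$.

\paragraph{Step 4: each kept entry produces $\gtrsim S^d$ entries of $\widetilde AB$.}
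Fix a kept pair $(\lambda,\mu)\in\mathcal L\times\mathcal M$. Let $f=\Psi a$, where $a$ is
row $\lambda$ of $\widetilde A$. Write $\bar f$ for the mean of $f$ on $Q_\mu$, and
$\|\cdot\|$ for the norm of $\ell^2(Q_\mu)$. On $Q_\mu$, the Haar expansion of $f-\bar f$
consists of some of the terms of that of $u\star\psi_\lambda$. The zero mean of
$\psi_\lambda$, \eqref{eq:diff} and \eqref{eq:sign} then give
\[
  \|f-\bar f\|\le\|u\star\psi_\lambda\|
  \lesssim s_\lambda^{d/2+1}S^{d/2}w(x_\lambda-x_\mu)\lesssim|A[\lambda,\mu]| .
\]
Let $\kappa$ be the fraction of $Q_\mu$ on which $f\neq0$. If $\kappa\le1/2$, then
$\|\bar f\|\le\sqrt2\,\|f-\bar f\|$, and so
\[
  |A[\lambda,\mu]|=|\langle f,\psi_\mu\rangle|\le\sqrt\kappa\,\|f\|
  \lesssim\sqrt\kappa\,|A[\lambda,\mu]| .
\]
Thus $\kappa\gtrsim1$ in all cases. Consequently $Q_\mu$ contains $\gtrsim S^d$ cubes
$Q_{\mu'}$ of side $2$ on which $f$ is not identically zero. For each of them,
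$(\widetilde AB)[\lambda,\mu']=\langle v\odot f,\psi_{\mu'}\rangle$ is a non-zero linear
form in $v$. There are finitely many ways to zero entries of $A$, hence finitely many such
forms. Choose once and for all a vector $v$ with $\|v\|_\infty=1$ at which none of them
vanishes. The cubes $Q_\mu$, $\mu\in\mathcal M$, are disjoint, so Step 3 gives
\[
  \#\supp(\widetilde AB)\gtrsim D^dJN\gtrsim NJ^{1+d/2}\eta^{-d}.
\]
This proves Proposition \ref{prop}.\qed

\begin{remark}
The example locates the step of \cite{EW} that needs amending when distances are measured
on the unit torus. The compression result quoted as \cite[Theorem 5.1]{EW} asserts an
error $O(L^{-\alpha/d})$ with $L$ entries kept per row and column. With the bound on
$\#\supp B$ from Remark \ref{rem:original}, it would give
$\#\supp(\widetilde AB)\le L\,\#\supp B\lesssim NJ\eta^{-d}$ above, a contradiction. For
equal exponents, the rates provided by \cite{CDD} are $L^{-s}$ with $s<\alpha/d$.
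\end{remark}

\end{document}
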